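\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumptions}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\tx}{\tilde x}

\title{Physics-Informed Neural Networks: Exact Width Thresholds\\ for Linear and Nonlinear Equations, and Why Sine Halves Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hosseini Dashtbayaz et al.\ (2024) argued that the non-degenerate critical points of the residual loss of a two-layer Physics-Informed Neural Network (PINN) are global minima once the width reaches the number $N$ of collocation points. Their result concerns a linear $k$-th order operator and an activation with a monotone $k$-th derivative. We give a landscape guarantee with no non-degeneracy or monotonicity hypothesis, which covers boundary conditions, nonlinear equations and any depth, and we show that its width is optimal. Let $M$ be $N$ plus the number of values, summed over the points, that are held fixed to make the equation affine. For every non-polynomial analytic activation, width $M$ guarantees that each connected component of each strict sublevel set contains a point of zero loss. For Sine, width $\lceil M/2\rceil$ suffices on randomly sampled points, and $\lceil N/2\rceil$ suffices for linear equations on any distinct points. For two-layer networks with a periodic analytic activation of mean zero, we prove matching lower bounds: the threshold is exactly $\lceil M/2\rceil$ for a sinusoid and exactly $M$ for every other such activation. This holds almost surely for sufficiently many random points, for linear equations and for the Klein--Gordon, Allen--Cahn, Burgers, KdV and viscous Hamilton--Jacobi equations.
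\end{abstract}

\section{Introduction}
PINNs \cite{raissi} turn a differential equation into a training problem. They need no mesh and treat linear and nonlinear equations with the same code, but their loss is non-convex even when the equation is linear. It is therefore useful to know which architectures make this loss well behaved.

Consider an equation $\D[u]=f$ in a domain $\Omega\subset\R^d$, with boundary or initial conditions. A PINN samples points $x_1,\dots,x_N\in\overline\Omega$ and trains a network $\hat u$ with parameters $\W$ on the residual loss
\begin{equation}\label{eq:loss}
\phi(\W)=\sum_{i=1}^N\bigl(\D_i[\hat u]-f_i\bigr)^2 .
\end{equation}
Here $\D_i[u]=f_i$ is the equation or the boundary condition at $x_i$.

Hosseini Dashtbayaz, Farhani, Wang and Ling \cite[Theorem 2]{source} studied two-layer networks for $\D=\partial_x^k$, without boundary terms. They assume that $\sigma^{(k)}$, the $k$-th derivative of the activation, is continuous, bounded and strictly increasing with infimum zero. Their theorem states that at width at least $N$, a critical point that is non-degenerate in the output layer is a global minimum. It does not say whether $N$ neurons are needed. It also does not cover the sinusoidal activations that perform best in most of their experiments, or nonlinear equations, which they leave open.

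Two observations suggest how the count should change. First,
\[
\partial_x^k\,[a\sin(wx+b)]=aw^k\sin(wx+b+k\pi/2),
\]
so as $a$ and $b$ vary, one Sine neuron fills a plane of functions. Second, the Burgers operator $u_t+uu_x-\nu u_{xx}$ becomes linear when the value of $u$ is held fixed, so a network that controls two numbers at a point controls the residual there. One might expect such counts to be wasteful, since they make no use of the trainable inner weights. In this work we show that they are exact.

Our contributions are the following. (1) For a general class of nonlinear problems we define a number $M$, equal to $N$ in the linear case. We prove that the loss has no bad valleys at width $M$, and at about half that width for Sine (Theorem~\ref{thm:upper}). In the setting of \cite{source}, Sine lowers the width from $N$ to $\lceil N/2\rceil$. (2) We prove that for periodic activations neither bound can be lowered by a single neuron (Theorem~\ref{thm:lower}). Thus sinusoids are the only periodic activations of mean zero that gain anything over $M$, and the rule of one neuron per collocation point fails for nonlinear equations.

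\section{Related Works}
\subsection{Wide Neural Networks}
The argument of \cite{source} follows Nguyen and Hein \cite{nguyenhein}. For supervised learning, Venturi, Bandeira and Bruna \cite{venturi} showed that two-layer networks of width $N$ have no spurious valleys. Nguyen, Mukkamala and Hein \cite{nmh} and Li, Ding and Sun \cite{lds} excluded bad valleys and basins in deep networks with about $N$ neurons feeding the output, by showing that the feature matrix has full rank almost everywhere. We use both arguments, and the linear case of parts 2 and 3 of Theorem~\ref{thm:upper} is a direct adaptation of them. On the negative side, narrow networks can have strict suboptimal minima \cite{lds}, and non-strict ones can occur at any width \cite{dls}. The device of displacing the labels along a normal to the model appears in \cite{dls,christof}. Our task in the lower bound is to find such a normal just below the threshold, for prescribed points in a fixed dimension.

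\subsection{Periodic Activation Functions}
Sitzmann et al.\ \cite{siren} demonstrated the effectiveness of Sine networks on differential equations. Trading a phase for a sine--cosine pair is standard for Fourier features \cite{rahimi}. It is also classical that an oscillating activation can realize almost arbitrary values on rationally independent inputs; see Sontag \cite{sontag}. We use this flexibility to construct local minima. We know of no earlier exact landscape threshold for periodic activations.

\subsection{Physics-Informed Neural Networks}
For linear equations, gradient descent provably converges in the tangent-kernel regime \cite{gao,lyu}. In particular, Lyu \cite{lyu} proves positivity of the kernel for any independent linear constraints and non-polynomial analytic activation, which is closely related to our Lemma~\ref{lem:span}. These results give convergence rates, which ours do not, at widths that depend on the inverse of the least kernel eigenvalue. Bonfanti et al.\ \cite{bonfanti} describe how the kernel analysis breaks down for nonlinear equations. Langer \cite{langer1,langer2} uses Hermite interpolation by networks to study existence and non-uniqueness of minimizers. These works do not determine the width at which bad valleys disappear.

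\section{Global Minima of the Residual Loss}\label{sec:upper}
This section gives sufficient widths. All proofs are in the Appendix.

\subsection{Notation and Setup}
We write a fully connected $L$-layer network with biases as
\[
\hat u(x)=a_0+\sum_{j=1}^m a_j\,\sigma(g_j(x)),
\]
where $g_1,\dots,g_m$ are the pre-activations of the last hidden layer. We call $m$ the width. For $L=2$ we have $g_j(x)=w_j\cdot x+b_j$. For $L>2$, the earlier hidden layers are only required to have at least $d$ neurons each.

A \emph{local functional} at $x$ is a map $u\mapsto\sum_{|\beta|\le k}c_\beta\,\partial^\beta u(x)$ with real coefficients. We call $x_1,\dots,x_N$ \emph{rationally independent} if they are linearly independent over $\mathbb Q$ as vectors in $\R^d$. This holds almost surely for independent samples from atomless distributions, including distributions on the boundary.

\begin{assumption}\label{as:upper}
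The points $x_i$ are distinct, and for each $i$
\begin{equation}\label{eq:op}
\D_i[u]=\cL_i^{\,y}u+G_i(y),\qquad y=\ell_iu\in\R^{q_i},
\end{equation}
where
\begin{enumerate}
\item $\ell_i$ is a list of $q_i\ge0$ local functionals at $x_i$, and $G_i$ is $C^1$ with $G_i(0)=0$;
\item $\cL_i^{\,y}$ is a local functional at $x_i$ whose coefficients are real analytic in $y\in\R^{q_i}$;
\item for every $y$, the $q_i+1$ functionals $\ell_i,\cL_i^{\,y}$ are linearly independent.
\end{enumerate}
\end{assumption}
We set
\[
M=N+\sum_{i=1}^Nq_i,\qquad q=\max_iq_i .
\]
Any non-zero linear condition, with variable coefficients allowed, has $q_i=0$. The Burgers operator has $q_i=1$, with $y=u(x_i)$ and $\cL_i^{\,y}=\partial_t+y\partial_x-\nu\partial_x^2$. Positive weights in the loss can be absorbed into $\D_i$ and $f_i$.

The next definition is a variant of the one in \cite{nmh}.
\begin{definition}[Bad Valley]
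A bad valley is a connected component of a set $\{\W:\phi(\W)<c\}$ that contains no zero of $\phi$.
\end{definition}
A strict local minimum with positive loss lies in a bad valley: take $c$ between its value and the minimum of $\phi$ on a small sphere around it.

\subsection{Residual Loss along the Last Layer}
Given $\W$, put $y_i=\ell_i\hat u$. The \emph{feature matrix} $F(\W)$ has one row for each of the $M$ functionals $\ell_i,\cL_i^{\,y_i}$. Its columns are the values of these functionals on the $m$ functions $\sigma(g_j)$. When $\sigma=\sin$ we add $m$ more columns, for the functions $a_j\cos(g_j)$. We call $\W$ \emph{regular} if $F(\W)$ has rank $M$. This notion does not depend on the data $f=(f_1,\dots,f_N)$.

\begin{lemma}\label{lem:path}
From a regular point $\W$ there is a continuous path $\W_t$, $t\in[0,1]$, with $\phi(\W_t)=(1-t)^2\phi(\W)$. Every regular critical point has zero loss.
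\end{lemma}

The next two lemmas produce regular points. In both, we fix $q_i+1$ linearly independent local functionals at each of the distinct points $x_i$, and write $\mathcal Eu\in\R^M$ for their values on $u$.

\begin{lemma}\label{lem:span}
If $\sigma\in C^k(\R)$ is not a polynomial, the vectors $\mathcal E[\sigma(w\cdot x+b)]$ span $\R^M$.
\end{lemma}

\begin{lemma}\label{lem:sine}
Suppose that
\begin{equation}\label{eq:sinewidth}
m\ge\Bigl\lceil\frac{M+q}2\Bigr\rceil,\quad\text{or}\quad
m\ge\max\Bigl\{\Bigl\lceil\frac M2\Bigr\rceil,\,q+1\Bigr\}\ \text{and the points are rationally independent.}
\end{equation}
Then for some $w_1,\dots,w_m$ the $2m$ vectors $\mathcal E[\sin(w_j\cdot x)]$, $\mathcal E[\cos(w_j\cdot x)]$ span $\R^M$.
\end{lemma}

Lemma~\ref{lem:sine} does not follow from counting columns. For example, take the functionals $u$ and $u''$ at $-1,0,1$, so that $M=6$. Four independent combinations of them annihilate all odd functions, so three frequencies never suffice.

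\subsection{Critical Points and Valleys of Wide PINNs}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:upper} hold. In each of the following cases, and for every $f\in\R^N$, the loss attains zero and has no bad valleys.
\begin{enumerate}
\item $\sigma=\sin$, the depth is arbitrary, and \eqref{eq:sinewidth} holds. For linear problems, $m\ge\lceil N/2\rceil$ is enough.
\item $\sigma$ is real analytic and not a polynomial, the depth is arbitrary, and $m\ge M$.
\item $\sigma\in C^k(\R)$ is not a polynomial, $L=2$, and $m\ge M$.
\end{enumerate}
In cases 1 and 2, the regular points form an open set whose complement has measure zero. In case 3, every point is joined to a zero of $\phi$ by a path along which $\phi$ does not increase.
\end{theorem}

\begin{remark}
The operators and activations of \cite[Theorem 2]{source} fall under case 3 with $M=N$. That theorem requires a non-singular Hessian in the output weights and output bias. As printed, this never holds, because $\partial_x^k$ annihilates the output bias. If the bias is left out, the Hessian is $2F^\top F$. For $m\ge N$ it is non-singular exactly when $m=N$ and the point is regular, and Lemma~\ref{lem:path} then gives the conclusion of \cite{source}. Theorem~\ref{thm:upper} also applies at larger widths and constrains the landscape around degenerate points.
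\end{remark}

\section{On the Choice of Activation Function}\label{sec:lower}
We now ask whether the advantage of Sine in Theorem~\ref{thm:upper} is real, and whether nonlinear equations do need the larger count $M$.

Suppose that $\D_i$ is a polynomial in the derivatives $\partial^\beta u(x_i)$. Given $\gamma\in\R$, assign the weight $\gamma+|\beta|$ to $\partial^\beta u$, and let the weight of a monomial be the sum of the weights of its factors. The \emph{leading part} of $\D_i$ is the sum of its terms of largest weight. It governs functions of frequency $\lambda$ and amplitude $\lambda^\gamma$ as $\lambda\to\infty$.

\begin{assumption}\label{as:lower}
In addition to Assumptions~\ref{as:upper}:
\begin{enumerate}
\item The points are rationally independent.
\item There are six disjoint groups of $\binom{d+2}2$ points each, none contained in the zero set of a non-zero polynomial of degree at most two. All these points carry the same linear operator, with $q_i=0$. The set $\cC$ of their indices satisfies $M\ge2|\cC|+2q$.
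\item Each $\D_i$ is a polynomial. For some common $\gamma$, its leading part is $H_i(\Lambda_iu)$, where $\Lambda_i$ is a list of $q_i+1$ independent local functionals at $x_i$. For all $z$ in a dense open set $O_i\subset\R^{q_i+1}$, we have $\nabla H_i(z)\ne0$, and $\nabla^2H_i(z)$ is positive or negative definite on $\nabla H_i(z)^\perp$.
\end{enumerate}
\end{assumption}
Condition 2 involves a number of points that depends only on $d$, typically Dirichlet boundary points. Condition 3 says that the level sets of the leading part are curved. It holds automatically when $q_i=0$. Section~\ref{sec:examples} checks the conditions for standard equations.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:lower} hold. Consider two-layer networks without output bias, whose activation $\sigma\not\equiv0$ is real analytic, periodic and of mean zero. Put
\[
m^*=\begin{cases}\lceil M/2\rceil&\text{if $\sigma(t)=A\sin(\nu t+t_0)$ for some $A,\nu,t_0$,}\\ M&\text{otherwise.}\end{cases}
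\]
For $m>q$, the loss is free of bad valleys for all $f\in\R^N$ if and only if $m\ge m^*$.

More precisely, if $q<m<m^*$, then for a non-empty open set of data $f$ the loss has a local minimum with positive value and positive definite Hessian. If $m\ge\binom{d+k}k$, then $\inf\phi=0$ for all $f$, so this minimum is not global.
\end{theorem}

The last sentence shows that these valleys do not come from a lack of approximation power. For $\D=\partial_x^k$ on the line, the output bias plays no role, and the theorem applies to any $N\ge36$ rationally independent points. The threshold is then $\lceil N/2\rceil$ for $\sin t$, and $N$ for $\sin t+\varepsilon\sin2t$ with any $\varepsilon\neq0$.

Two further results concern this one-dimensional setting. The first shows that the monotonicity condition of \cite{source} cannot by itself give any width below $N$.

\begin{proposition}\label{prop:monotone}
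Let $\D_i[u]=u^{(k)}(x_i)$ at $N\ge3$ distinct points of $\R$. There are data $f$ and a smooth $\sigma$, with $\sigma^{(k)}$ bounded, strictly increasing and of infimum zero, such that the two-layer loss at width $N-1$ (without output bias) has both a zero and a strict local minimum of positive value.
\end{proposition}

The second describes regular points of Sine networks explicitly. It was observed in \cite{source} that most pre-activations of trained Sine PINNs lie between $-\pi/2$ and $\pi/2$. For a neuron on an interval of length $\Delta$, staying strictly in this range implies $|w_j|<\pi/\Delta$.

\begin{proposition}\label{prop:band}
Let $\D_i[u]=u^{(k)}(x_i)$ at $N$ distinct points of an interval of length $\Delta$, and let $L=2$, $\sigma=\sin$. Suppose that among the neurons with $a_j\ne0$, the number $|w_j|$ takes at least $\lceil N/2\rceil$ different values in $(0,\pi/\Delta)$. Then $\W$ is regular. In particular, every critical point with this property has zero loss.
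\end{proposition}

\section{Examples}\label{sec:examples}
Take $N_r$ interior points and $N_b$ Dirichlet points, sampled independently from atomless distributions. On the unit square, a set of three, two and one non-corner points on three different sides lies on no conic. Indeed, such a conic would contain the line through the first side, and the other three points are not collinear. Conditions 1 and 2 of Assumptions~\ref{as:lower} therefore hold almost surely if three sides carry at least $18$ points each and $M\ge72+2q$.

\subsection{Linear Equations}
The Transport, Wave and Helmholtz equations have $q=0$ and $M=N_r+N_b$. Variable coefficients do not change this count, and each further point with a Neumann or Robin condition adds one.

\subsection{Nonlinear Equations}
Table~\ref{tab} lists the data for Assumptions~\ref{as:upper} and \ref{as:lower}. For $H=z_0+z_1^3$, the Hessian form takes the value $6z_1$ on the tangent vector $(-3z_1^2,1)$. For $H=z_0z_1$, it takes the value $-2z_0z_1$ on $(z_0,-z_1)$. For $H=z_0+|z'|^2$, it is positive definite on every tangent space. So condition 3 holds in all rows.

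\begin{table}[h]
\centering
\begin{tabular}{llcccc}
\toprule
Equation&$\D[u]$&$y$&$\gamma$&Leading part&$M$\\
\midrule
Klein--Gordon&$u_{tt}-u_{xx}+u^3$&$u$&1&$u_{tt}-u_{xx}+u^3$&$2N_r+N_b$\\
Allen--Cahn&$u_t-\Delta u+u^3-u$&$u$&1&$-\Delta u+u^3$&$2N_r+N_b$\\
Burgers&$u_t+uu_x-\nu u_{xx}$&$u$&3&$uu_x$&$2N_r+N_b$\\
KdV&$u_t+uu_x+u_{xxx}$&$u$&3&$uu_x$&$2N_r+N_b$\\
Hamilton--Jacobi&$u_t-\Delta u+|\nabla_xu|^2$&$\nabla_xu$&0&$-\Delta u+|\nabla_xu|^2$&$dN_r+N_b$\\
\bottomrule
\end{tabular}
\caption{The count $M$ for nonlinear equations. The dimension $d$ includes time.}
\label{tab}
\end{table}

For instance, the Klein--Gordon experiment in \cite{source} uses $N_r=256$ and $N_b=200$, so $N=456$. With these sample sizes, the threshold in Theorem~\ref{thm:lower} is $356$ for Sine and $712$ for every non-sinusoidal activation that the theorem covers.

\section{Conclusion}
The width that removes bad valleys from the residual loss is governed by the count $M$, which records both the number of points and the nonlinearity of the equation. Width $M$ suffices for all non-polynomial analytic activations. Among the periodic ones of mean zero, sinusoids need half of it and all others need all of it.

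These are statements about the training landscape. They do not exclude non-strict local minima or imply convergence of gradient descent. The lower bound is a worst case over $f$, and its minima have high frequencies. We have not determined the exact threshold for Tanh or for deep networks.

\appendix
\section{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $r_i=\D_i[\hat u]-f_i$. Since $F$ has rank $M$, some linear combination $h$ of the functions that define its columns satisfies $\ell_ih=0$ and $\cL_i^{\,y_i}h=-r_i$ for all $i$. By \eqref{eq:op},
\[
\D_i[\hat u+th]-f_i=(1-t)r_i .
\]
If $h$ is a combination of the $\sigma(g_j)$, we realize $\hat u+th$ by moving the output weights along a segment. For Sine, neuron $j$ must become
\[
(a_j+tc_j)\sin g_j+tc_j'a_j\cos g_j
\]
for some constants $c_j,c'_j$. If $c'_ja_j=0$, we again move only its output weight. Otherwise the pair of coefficients never vanishes. It then has a smooth polar form $a(t)(\cos\vartheta(t),\sin\vartheta(t))$ with $a(0)=a_j$ and $\vartheta(0)=0$. We use $a(t)$ as the output weight and add $\vartheta(t)$ to the bias.

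The path is smooth, and the derivative of $\phi$ along it at $t=0$ is $-2\phi(\W)$. At a critical point this must be zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Derivatives at distinct points can be prescribed independently, so $\mathcal E$ maps $C^k(\R^d)$ onto $\R^M$. For non-polynomial $\sigma\in C^k(\R)$, the span of the functions $\sigma(w\cdot x+b)$ is dense in $C^k(\R^d)$, for uniform convergence on compact sets of all derivatives up to order $k$ \cite[Theorem 4.1]{pinkus}. Its image is a dense subspace of $\R^M$, hence all of $\R^M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
We may compute the rank over $\mathbb C$, where neuron $j$ supplies a plus and a minus column $\mathcal E[e^{\pm\ii w_j\cdot x}]$. A local functional at $x_i$ sends $e^{\ii w\cdot x}$ to $P(w)e^{\ii w\cdot x_i}$, where $P(w)=\sum c_\beta(\ii w)^\beta$. Independent functionals at one point give independent polynomials.

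We select $M$ columns, taking both columns of some neurons and only the plus column of others. Group the rows into blocks according to their point. An \emph{allocation} distributes the columns among the blocks so that each block receives as many columns as it has rows. By Laplace expansion, the determinant is a signed sum, over allocations, of products of block minors. Each product is a polynomial in $(w_j)_j$ times $\exp(\ii\sum_jw_j\cdot v_j)$. Here $v_j$ is the point that receives the plus column of neuron $j$, minus the point that receives its minus column if there is one. It suffices to find an allocation such that
\begin{itemize}
\item[(A)] no block receives two columns of one neuron, and
\item[(B)] no other allocation has the same $(v_j)_j$.
\end{itemize}
Indeed, under (A) each block minor evaluates independent polynomials at separate variables, so it is not identically zero. Under (B) the product cannot cancel, because distinct exponentials are linearly independent over the polynomials.

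List the rows block by block, ordering the points along a direction that separates them. Let $x_{(\mu)}$ be the point of row $\mu$.

\emph{Rationally independent points.} Let $n=\max\{\lceil M/2\rceil,q+1\}\le M$. For $j\le n$, send the plus column of neuron $j$ to the block of row $j$. If $j+n\le M$, send its minus column to the block of row $j+n$. Blocks have at most $n$ rows, so (A) holds. A non-zero difference $x_i-x_{i'}$ determines $(i,i')$, so (B) holds.

\emph{Arbitrary distinct points.} The indices $j\le M/2$ with $x_{(j)}\ne x_{(M+1-j)}$ form an initial segment $1,\dots,s$. For these $j$, send the plus column to the block of row $M+1-j$ and the minus column to that of row $j$. The remaining $M-2s$ rows belong to at most one point, so $M-2s\le q+1$. Use one further neuron, with its plus column only, for each of them. This takes $M-s\le\lceil(M+q)/2\rceil$ neurons, and (A) holds. For (B), the difference $v_1$ is attained only by the two extreme points. After one row is removed from each of their blocks, $v_2$ is attained only by the extreme points that still have rows, and so on up to $v_s$. For a neuron with one column, $v_j$ is the receiving point itself.
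\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Cases 1 and 2.} We first find one regular point. Apply Lemma~\ref{lem:sine} or Lemma~\ref{lem:span} to the functionals $\ell_i,\cL_i^{\,0}$. We obtain affine functions $g_1,\dots,g_m$ such that the $\sigma(g_j)$, together with the $\cos g_j$ in case 1, give rank $M$.

If $L>2$, choose $t_0$ with $\sigma'(t_0)\ne0$. As $\varepsilon\to0$, the function
\[
t\mapsto\frac{\sigma(t_0+\varepsilon t)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}
\]
tends to the identity in $C^k$ on compact sets. Using it on $d$ neurons of each earlier layer, we make the last pre-activations as close as we wish to the chosen affine functions, which preserves the rank. Finally take $a_0=0$ and small non-zero $a_j$. Then the $y_i$ are close to zero, and $F$ has rank $M$.

The function $\det(FF^\top)$ is real analytic in $\W$ and not identically zero, so its zero set is closed and has measure zero. A component of $\{\phi<c\}$ is open and therefore contains a regular point. The path of Lemma~\ref{lem:path} from this point stays in the component and ends at a zero.

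\emph{Case 3.} We follow \cite{venturi}. If $\W$ is not regular, the $m\ge M$ columns that belong to the functions $\sigma(g_j)$ satisfy a linear relation with coefficients $c\ne0$. Moving the output weights in the direction $c$ changes neither the $y_i$ nor the residuals. Choose $j$ with $c_j\ne0$ and move until $a_j=0$. Now $(w_j,b_j)$ can move without changing $\hat u$. Column $j$ was in the span of the other $m-1$ columns, and by Lemma~\ref{lem:span} we can move it out of that span. This raises the rank of the $m$ columns at constant loss. After at most $M$ such steps the point is regular, and Lemma~\ref{lem:path} completes the path.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
An affine change of parameters turns any sinusoid into $\sin$. We call this the \emph{Sine case}, and the other case the \emph{general case}. Sufficiency of $m\ge m^*$ follows from Theorem~\ref{thm:upper}, so we construct minima for $q<m<m^*$.

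At high frequency, the phases of a neuron at the $N$ points can be chosen freely. We construct a local minimum in the resulting limit model and then transfer it to the network. In the limit model, the phases at the points of $\cC$ make each neuron stationary and stable. The other phases make the neurons linearly independent, and the curvature of the $H_i$ controls the remaining directions.

\subsection{Traps}
A \emph{trap} of a $C^2$ map $R$ with values in $\R^N$ is a point, together with a vector $r\ne0$, at which $r^\top DR=0$ and the form $\sum_ir_iD^2R_i$ is positive definite on $\ker DR$.

\begin{lemma}\label{lem:trap}
The map $R$ has a trap if and only if, for some $f$, the function $|R-f|^2$ has a local minimum with positive value and positive definite Hessian. The set of such $f$ is open. Having a trap is preserved by sufficiently small $C^2$ perturbations near it, by invertible affine changes of parameters, and by multiplying the $R_i$ by non-zero constants.
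\end{lemma}
\begin{proof}
At a trap, choose $f$ so that $R-f=\tau r$ with $\tau>0$. The gradient of $|R-f|^2$ vanishes, and its Hessian is $2DR^\top DR+2\tau\sum_ir_iD^2R_i$. On the unit sphere, the second form is positive in a neighbourhood of $\ker DR$, and the first is bounded away from zero outside that neighbourhood. So the sum is positive definite for small $\tau$. Conversely, such a minimum is a trap with $r=R-f$.

A minimum with positive value and positive definite Hessian persists under small $C^2$ perturbations, which gives both openness claims. The last two claims follow from the definition, after rescaling the $r_i$.
\end{proof}

\subsection{The Points of $\cC$}
Write $\tx=(1,x)$ and $T_i=\tx_i\tx_i^\top$. Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, so that $T_ie_0=\tx_i$. Let $\mathrm{Sym}$ be the space of symmetric matrices of size $d+1$. By condition 2, the $T_i$ of each group form a basis of $\mathrm{Sym}$.

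Let $k_0$ be the order of the common operator on $\cC$, let $p(\omega)=\sum_{|\beta|=k_0}c_\beta\omega^\beta$ be its principal symbol, and put $\rho=\sigma^{(k_0)}$. For $i\in\cC$ we take $\Lambda_i$ to be the principal part, $H_i(z)=z$ and $O_i=\R$.

The functions $\rho'$ and $\rho''$ are linearly independent, since $\rho$ is periodic and non-constant. In the general case, $\rho,\rho',\rho''$ are independent. Indeed, $\rho$ then has at least four non-zero Fourier frequencies, counted with sign, and a relation would give a polynomial of degree at most two that vanishes at all of them. By analyticity, these independence statements hold on every interval.

\begin{lemma}\label{lem:control}
There are non-zero numbers $(r_i)_{i\in\cC}$ and a non-empty set $\Theta\subset\R^{\cC}$ with the following properties.
\begin{enumerate}
\item[(a)] At each $\theta\in\Theta$, the map
\[
\Gamma(\theta)=\Bigl(\sum_{i\in\cC}r_i\rho(\theta_i)\tx_i,\ \sum_{i\in\cC}r_i\rho'(\theta_i)T_i\Bigr)\in\R^{d+1}\times\mathrm{Sym}
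\]
vanishes and has surjective derivative.
\item[(b)] At each $\theta\in\Theta$, the matrix $B(\theta)=\sum_{i\in\cC}r_i\rho''(\theta_i)T_i$ is positive definite in the general case, and positive definite on $e_0^\perp$ in the Sine case.
\item[(c)] The vectors $\rho(\theta)=(\rho(\theta_i))_{i\in\cC}$, $\theta\in\Theta$, span the space $Z=\{z\in\R^\cC:\sum_ir_iz_i\tx_i=0\}$, which has dimension $|\cC|-d-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $t_1,\dots,t_6$ so that any two of the vectors $(\rho',\rho'')(t_l)$ are independent and, in the general case, any three of the vectors $(\rho,\rho',\rho'')(t_l)$ are independent. This is possible because the relevant determinants are non-zero analytic functions. Let $I'=I-e_0e_0^\top$, and consider the equations
\[
\sum_{l=1}^6\bigl(\rho(t_l)X_l,\ \rho'(t_l)X_l,\ \rho''(t_l)X_l\bigr)=
\begin{cases}(0,0,I)&\text{in the general case,}\\(-I',0,I')&\text{in the Sine case,}\end{cases}
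\]
for $X_l\in\mathrm{Sym}$. In the Sine case the third equation repeats the first. In both cases the system is solvable with any one $X_l$ prescribed arbitrarily. Expand $X_l=\sum r_iT_i$ over group $l$. No $r_i$ vanishes identically on the affine space of solutions, so some solution has all $r_i\ne0$. Put $\theta^0_i=t_l$ on group $l$. Then $\Gamma(\theta^0)=0$, and $B(\theta^0)$ is $I$ or $I'$.

Join the groups into three pairs. The derivative of $\Gamma$ at $\theta^0$ with respect to the phases of one pair $(l,l')$ has image
\[
\bigl\{\bigl((\rho'(t_l)X+\rho'(t_{l'})Y)e_0,\ \rho''(t_l)X+\rho''(t_{l'})Y\bigr):X,Y\in\mathrm{Sym}\bigr\},
\]
which is the whole target. By the implicit function theorem, $\Gamma^{-1}(0)$ is locally a smooth graph over a product of two balls, in the phases of the first and second pair. Let $\Theta$ be this graph. Take the balls so small that (b), and surjectivity for each of the three pairs, hold throughout $\Theta$. This gives (a) and (b).

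By (a), $\rho(\theta)\in Z$. Suppose that $\eta\cdot\rho(\theta)=0$ on $\Theta$. At each $\theta\in\Theta$ there are then Lagrange multipliers $(\mu,Q)\in\R^{d+1}\times\mathrm{Sym}$ with
\begin{equation}\label{eq:lagrange}
\eta_i\rho'(\theta_i)=r_i\bigl[\rho'(\theta_i)\,\mu\cdot\tx_i+\rho''(\theta_i)\,\tx_i^\top Q\tx_i\bigr],\qquad i\in\cC .
\end{equation}
By surjectivity, the equations of the first pair determine $(\mu,Q)$ as a function of the phases of that pair. The same holds for the second pair. These two sets of phases vary independently on $\Theta$, so $(\mu,Q)$ is constant. Each $\theta_i$ fills an interval on $\Theta$, because a change in it can be compensated in another pair. Independence of $\rho'$ and $\rho''$ in \eqref{eq:lagrange} now gives $\eta_i=r_i\,\mu\cdot\tx_i$. Hence $\eta\perp Z$, which proves (c).
\end{proof}

\subsection{Choosing the Neurons}
We regard $\Lambda_i$ as a surjective linear map from arrays indexed by $|\beta|\le k$ to $\R^{q_i+1}$. Given vectors $\omega_j\in\R^d$ and phases $\theta_{ij}\in\R$, define
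\[
\psi_{ij}(t)=\Lambda_i\bigl((\omega_j^\beta\sigma^{(|\beta|)}(t))_\beta\bigr),\qquad
V_j=(\psi_{ij}(\theta_{ij}))_i\in\R^M,\qquad V'_j=(\psi'_{ij}(\theta_{ij}))_i\in\R^M .
\]
For $i\in\cC$ we have $\psi_{ij}=p(\omega_j)\rho$. Write $\theta_{\cC j}=(\theta_{ij})_{i\in\cC}$, and call the other phases \emph{free}.

\begin{lemma}\label{lem:neurons}
For $q<m<m^*$ there are $\omega_j$, $\theta_{ij}$ and $a_j$, $1\le j\le m$, such that
\begin{enumerate}
\item[(a)] $\theta_{\cC j}\in\Theta$ and $a_jp(\omega_j)>0$ for all $j$;
\item[(b)] $z_i:=\sum_ja_j\psi_{ij}(\theta_{ij})\in O_i$ for all $i$;
\item[(c)] the vectors $V_j$ with $j>d$, together with all the $V'_j$ in the Sine case, are linearly independent.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the following fact.
\begin{itemize}
\item[($*$)] If $\eta\cdot\psi_{ij}(t)$ is constant in $t$ for all $\omega_j$, then $\eta=0$.
\end{itemize}
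To see it, take a frequency $\nu\ne0$ of $\sigma$. The corresponding Fourier coefficient is a non-zero multiple of $\eta\cdot\Lambda_i(((\ii\nu\omega_j)^\beta)_\beta)$. For $\eta\ne0$ this is a non-zero polynomial in $\omega_j$.

If $\theta_{\cC j}\in\Theta$, then Lemma~\ref{lem:control}(a) places $V_j$ and $V'_j$ in
\[
E=Z\oplus\bigoplus_{i\notin\cC}\R^{q_i+1},\qquad\dim E=M-d-1 .
\]
We first obtain (c) for $m=m^*-1$.

\emph{General case.} Suppose that a linear form on $E$ annihilates all possible $V_j$. Varying one free phase at a time and using ($*$) shows that it vanishes on each summand $\R^{q_i+1}$. By Lemma~\ref{lem:control}(c) it also vanishes on $Z$. So the possible $V_j$ span $E$, and we can choose $m-d=\dim E$ independent ones.

\emph{Sine case.} Here $m=\lfloor(M-1)/2\rfloor\ge|\cC|+q-1$. Put $n=m-d$. Then $n\ge\max\{\dim Z,q+1\}$, and there are $2n+d\le\dim E$ vectors in (c). Take them as columns. List coordinates on $E$ block by block, with the block $Z$ first, and keep the first $2n+d$ rows. We show that the resulting determinant can be made non-zero.

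The vector $V_j^\pm=V'_j\pm\ii V_j$ has the entry $\Lambda_i(((\pm\ii\omega_j)^\beta)_\beta)\,e^{\pm\ii\theta_{ij}}$ in block $i$. For $j>d$, replace the columns $V_j,V'_j$ by $V_j^+,V_j^-$. For $j\le d$, expand $V'_j=(V_j^++V_j^-)/2$ by linearity. As in the proof of Lemma~\ref{lem:sine}, we single out one allocation.
\begin{itemize}
\item For $1\le s\le n$, one column of neuron $d+s$ goes to the block of row $s$, and the other to the block of row $s+n$. These blocks differ, since no block has more than $n$ rows.
\item For $j\le d$, the column $V_j^+$ goes to the block of row $2n+j$, which is not $Z$.
\end{itemize}
The $Z$-component of $V_j^\pm$ is $p(\omega_j)(\rho'(\theta_{\cC j})\pm\ii\rho(\theta_{\cC j}))$. By Lemma~\ref{lem:control}(c), the vectors $\rho'(\theta)\pm\ii\rho(\theta)$, $\theta\in\Theta$, span $Z\otimes\mathbb C$. For $s\le\dim Z$, we can therefore choose $\theta_{\cC,d+s}\in\Theta$, and which column of neuron $d+s$ goes to $Z$, so that the minor of block $Z$ is a non-zero polynomial in the $\omega_j$. Fix the other $\theta_{\cC j}$ anywhere in $\Theta$. Each remaining block minor is an exponential in the free phases times a non-zero polynomial in the $\omega_j$, because its columns come from different neurons.

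The determinant is a trigonometric polynomial in the free phases. In our allocation, neuron $j$ contributes a factor $e^{\ii(\theta_{ij}-\theta_{i'j})}$ with $i\ne i'$, or a factor $e^{\pm\ii\theta_{ij}}$. This factor determines where its columns went, and for $j\le d$ it also determines the choice of $V_j^+$. So no other term has the same monomial, and the determinant is not identically zero.

\emph{Both cases.} For smaller $m$, keep the first $m$ neurons. Property (c) survives small changes of the $\omega_j$ and the free phases. By ($*$), analyticity and $m>q$, such a change makes all $p(\omega_j)$ non-zero and makes the vectors $\psi_{ij}(\theta_{ij})$, $j\le q_i+1$, a basis of $\R^{q_i+1}$ for every $i\notin\cC$. The linear maps $a\mapsto z_i$, $i\notin\cC$, are then surjective. So (b) holds for a dense open set of $a$, and this set meets the orthant prescribed in (a).
\end{proof}

\subsection{A Trap in the Limit Model}
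The limit model has parameters $a\in\R^m$ and $\delta_1,\dots,\delta_m\in\R^{d+1}$, and is given by
\begin{equation}\label{eq:limit}
R_i^\infty(a,\delta)=H_i\Bigl(\sum_ja_j\psi_{ij}(\theta_{ij}+\delta_j\cdot\tx_i)\Bigr).
\end{equation}

\begin{lemma}\label{lem:limit}
After a small change of the phases $\theta_{\cC j}$ from Lemma~\ref{lem:neurons}, the map $R^\infty$ has a trap at $(a,0)$.
\end{lemma}
\begin{proof}
Keep the $r_i$ of Lemma~\ref{lem:control} for $i\in\cC$. For $i\notin\cC$ put $r_i=\pm\varepsilon$, with the sign that makes $r_i\nabla^2H_i(z_i)$ positive definite on $\nabla H_i(z_i)^\perp$. Put $\rho_{ij}(t)=\nabla H_i(z_i)\cdot\psi_{ij}(t)$. These functions do not depend on the phases in $\cC$, since $\nabla H_i=1$ for $i\in\cC$ and the other $z_i$ involve only free phases. Define, with sums over all $i$,
\[
A_j=\sum_ir_i\rho_{ij}(\theta_{ij})\tx_i,\qquad
S_j=\sum_ir_i\rho'_{ij}(\theta_{ij})T_i,\qquad
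B_j=\sum_ir_i\rho''_{ij}(\theta_{ij})T_i .
\]
The pair $(A_j,S_j)$ equals $p(\omega_j)\Gamma(\theta_{\cC j})$ plus $\varepsilon$ times a constant. By Lemma~\ref{lem:control}(a) and the implicit function theorem, for small $\varepsilon>0$ we can move each $\theta_{\cC j}$ by $O(\varepsilon)$ so that
\begin{equation}\label{eq:moments}
S_j=0\ \text{ for all }j,\qquad A_j=\varepsilon e_j\ \text{ for }j\le d,\qquad A_j=0\ \text{ for }j>d .
\end{equation}
At $(a,0)$, the derivatives of $r\cdot R^\infty$ in $a_j$ and $\delta_j$ are $e_0\cdot A_j$ and $a_jS_je_0$. Both vanish.

Now let $(\dot a,\dot\delta)\in\ker DR^\infty$, and put
\begin{equation}\label{eq:zdot}
\dot z_i=\sum_j\bigl[\dot a_j\psi_{ij}(\theta_{ij})+a_j(\dot\delta_j\cdot\tx_i)\psi'_{ij}(\theta_{ij})\bigr].
\end{equation}
The kernel condition is $\nabla H_i(z_i)\cdot\dot z_i=0$ for all $i$. Multiplying by $r_i\tx_i$ and summing gives $\sum_j(\dot a_jA_j+a_jS_j\dot\delta_j)=0$. By \eqref{eq:moments}, $\dot a_j=0$ for $j\le d$.

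Split the remaining coordinates into two vectors $\xi$ and $\zeta$. In the general case, $\xi=(\dot a_j)_{j>d}$ and $\zeta=\dot\delta$. In the Sine case, move the coordinates $e_0\cdot\dot\delta_j$ from $\zeta$ to $\xi$. The coefficient vectors of $\xi$ in \eqref{eq:zdot} are, up to non-zero factors and errors $O(\varepsilon)$, the independent vectors of Lemma~\ref{lem:neurons}(c). Hence
\begin{equation}\label{eq:xi}
|\xi|\le\kappa(|\zeta|+|\dot z|).
\end{equation}
Here and below, $c$ and $\kappa$ are positive constants independent of small $\varepsilon$.

The second derivative of $r\cdot R^\infty$ in our direction is
\[
\mathcal Q=\sum_ja_j\,\dot\delta_j^\top B_j\dot\delta_j+\sum_ir_i\,\dot z_i^\top\nabla^2H_i(z_i)\dot z_i ,
\]
because the mixed terms $2\dot a_j\dot\delta_j^\top S_je_0$ vanish. The kernel condition gives $\dot z_i=0$ whenever $q_i=0$, in particular on $\cC$. By the choice of signs, the second sum is therefore at least $c\varepsilon|\dot z|^2$.

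For the first sum, $a_jB_j$ is within $O(\varepsilon)$ of a fixed positive multiple of a matrix $B(\theta)$ with $\theta\in\Theta$. In the general case the sum is at least $c|\zeta|^2$. In the Sine case $\rho''_{ij}=-\rho_{ij}$, so $B_je_0=-A_j$. Thus $e_0^\top B_je_0=0$ exactly, and $B_je_0=O(\varepsilon)$. In both cases the first sum is at least $c|\zeta|^2-\kappa\varepsilon|\xi||\zeta|$. With \eqref{eq:xi}, we get for small $\varepsilon$
\[
\mathcal Q\ge c|\zeta|^2+c\varepsilon|\dot z|^2-\kappa^2\varepsilon|\zeta|(|\zeta|+|\dot z|)\ge\frac c2\bigl(|\zeta|^2+\varepsilon|\dot z|^2\bigr).
\]
If the right side is zero, then $\zeta=0$ and $\dot z=0$, and so $\xi=0$ by \eqref{eq:xi}. Hence $\mathcal Q$ is positive definite on the kernel.
\end{proof}

\subsection{Returning to the Network}
Let $P$ be a period of $\sigma$. We use Kronecker's theorem in the following form: for rationally independent points, the image of $w\mapsto(w\cdot x_i)_i$ is dense in $(\R/P\mathbb Z)^N$. Indeed, the image is a subgroup, and a character $n\in\mathbb Z^N$ that is trivial on it satisfies $\sum_in_ix_i=0$, so $n=0$. By compactness, the image of the ball of radius $\sqrt\lambda$ about the origin is $o(1)$-dense as $\lambda\to\infty$. The same then holds, uniformly, for its translates. So for any $\omega_j$ and $\theta_{ij}$ there are vectors $w_j^\lambda$ with
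\begin{equation}\label{eq:kronecker}
w_j^\lambda/\lambda\to\omega_j,\qquad w_j^\lambda\cdot x_i\to\theta_{ij}\pmod P\quad\text{for all }i .
\end{equation}

Fix the $\omega_j$ and $\theta_{ij}$ of Lemma~\ref{lem:limit}, and parametrize the networks of width $m$ by
\[
\hat u_{a,\delta}(x)=\lambda^\gamma\sum_ja_j\,\sigma(w_j^\lambda\cdot x+\delta_j\cdot\tx).
\]
This is an invertible affine change of the usual parameters. If $\bar\delta_j$ denotes the last $d$ coordinates of $\delta_j$, then
\[
\lambda^{-\gamma-|\beta|}\partial^\beta\hat u_{a,\delta}(x_i)
=\sum_ja_j\Bigl(\frac{w_j^\lambda+\bar\delta_j}{\lambda}\Bigr)^{\beta}\sigma^{(|\beta|)}(w_j^\lambda\cdot x_i+\delta_j\cdot\tx_i).
\]
By \eqref{eq:kronecker}, this tends to $\sum_ja_j\omega_j^\beta\sigma^{(|\beta|)}(\theta_{ij}+\delta_j\cdot\tx_i)$ in $C^2$ on compact sets of $(a,\delta)$. Let $s_i$ be the weight of the leading part of $\D_i$. In $\lambda^{-s_i}\D_i[\hat u_{a,\delta}]$, all other monomials carry negative powers of $\lambda$. Therefore
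\[
\lambda^{-s_i}\D_i[\hat u_{a,\delta}]\to R_i^\infty(a,\delta)
\]
in $C^2$ on compact sets. By Lemmas~\ref{lem:limit} and \ref{lem:trap}, the map on the left has a trap for large $\lambda$, and hence so does $\W\mapsto(\D_i[\hat u])_i$. Lemma~\ref{lem:trap} now gives the required local minimum for an open set of $f$.

It remains to show that $\inf\phi=0$ when $m\ge\binom{d+k}k$. By Assumptions~\ref{as:upper}, there are values of the derivatives at $x_i$ with $\ell_iu=0$ and $\cL_i^{\,0}u=f_i$, and hence with $\D_i[u]=f_i$. By continuity it suffices to approximate these values, which we do one order at a time.

For order $n$, choose $\binom{n+d-1}n$ vectors $\omega_j$ such that the arrays $(\omega_j^\beta)_{|\beta|=n}$ form a basis. Any desired correction to the derivatives of order $n$ at $x_i$ has the form $\sum_jc_{ij}\omega_j^\beta$. The function $\sigma^{(n)}$ is non-zero with mean zero, so it takes all values near zero. We can thus write $c_{ij}=a_j\sigma^{(n)}(\theta_{ij})$ with $a_j$ large. With $w_j^\lambda$ as in \eqref{eq:kronecker}, the function $\lambda^{-n}\sum_ja_j\sigma(w_j^\lambda\cdot x)$ realizes the correction in the limit, while its derivatives of lower order tend to zero. Doing this for $n=0,\dots,k$ in turn achieves any accuracy with $\sum_{n\le k}\binom{n+d-1}n=\binom{d+k}k$ neurons. \qed

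\section{Proofs of the Propositions}
\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Choose $r\ne0$ with $\sum_ir_i=\sum_ir_ix_i=0$. It has at least three non-zero entries. Let $v_1,\dots,v_{N-1}$ be a basis of $r^\perp$, and put $v_0=(\sum_{j\ge1}v_j-r)/(N-1)$. Choose $b_1,\dots,b_{N-1}$, with mean $b_0$, so that the numbers $x_i+b_j$, $0\le j<N$, are all distinct.

Let $\rho_0$ be smooth and bounded, with $\rho_0'>0$ and infimum zero, and affine on an open interval that contains these numbers. Let $\chi$ be smooth and compactly supported, with
\[
(\chi,\chi',\chi'')(x_i+b_j)=((v_j)_i,\,0,\,r_i).
\]
For small $\varepsilon>0$, the function $\rho=\rho_0+\varepsilon\chi$ is bounded and strictly increasing with infimum zero. Let $\sigma$ be a $k$-fold antiderivative of $\rho$.

Put $U_j=(\rho(x_i+b_j))_i$. The vectors $U_1,\dots,U_{N-1}$ lie in $r^\perp$ and are independent for all but finitely many $\varepsilon$. Fix such a small $\varepsilon$, and take
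\[
f=(N-1)U_0=\sum_{j\ge1}U_j-\varepsilon r .
\]
A single neuron fits these data exactly. On the other hand, use $c_j=a_jw_j^k$, $w_j$ and $b_j$ as local coordinates near the point with $a_j=w_j=1$ and biases $b_1,\dots,b_{N-1}$. The residual there is $\varepsilon r$. The gradient vanishes, because $r\perp U_j$ and $\rho'(x_i+b_j)$ does not depend on $i$. The Hessian form is
\[
2\Bigl|\sum_j\dot c_jU_j+\sum_j\bigl(\rho'(x_i+b_j)(\dot w_jx_i+\dot b_j)\bigr)_i\Bigr|^2+2\varepsilon^2\sum_{i,j}r_i^2(\dot w_jx_i+\dot b_j)^2 .
\]
If it vanishes, the second term gives $\dot w=\dot b=0$, and the first then gives $\dot c=0$. So the point is a strict local minimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Let $0<\nu_1<\dots<\nu_s<\pi/\Delta$ be values of $|w_j|$ with $a_j\ne0$, where $s=\lceil N/2\rceil$. The column space of $F$ contains the evaluations of $\cos\nu_lx$ and $\sin\nu_lx$ at the points. It suffices to show that a non-trivial combination $h$ of these $2s$ functions has at most $2s-1$ zeros in the interval. Evaluation at any $2s$ distinct points is then bijective, so evaluation at $N\le2s$ points is surjective.

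We use the classical Rolle argument. Let $x_0$ be the midpoint of the interval. For $\nu<\pi/\Delta$, the function $c(x)=\cos\nu(x-x_0)$ is positive on the interval, and
\[
h''+\nu^2h=c^{-1}\bigl(c^2(h/c)'\bigr)' .
\]
So the operator $\partial_x^2+\nu^2$ lowers the number of distinct zeros by at most two. Suppose that $h$ has $2s$ zeros and that the frequency $\nu_l$ occurs in it. Applying the operators for the other $s-1$ frequencies leaves a non-zero sinusoid of frequency $\nu_l$ with two zeros in the interval. This is impossible, since its zeros are $\pi/\nu_l>\Delta$ apart. The claim about critical points follows from Lemma~\ref{lem:path}.
\end{proof}

\end{document}
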